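# The Critical Temperature of Sinkhorn Drifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn drifting moves $n$ particles toward $n$ data points using entropic couplings at a temperature $\tau$. At $\tau=0$, vanishing drift is known to identify the data. We ask how small a positive temperature must be to guarantee that the particles reach the data. For datasets with minimal spacing $\delta$ in any fixed dimension $d\ge3$, we show that the critical temperature has order exactly $\delta^2/\sqrt n$. Below it, every spurious equilibrium is unstable, and both the flow and its Euler scheme recover every dataset from almost every initialization. At a constant multiple of it, there are datasets with an attracting equilibrium that leaves a data point uncovered, although the Gibbs kernel between distinct data points is at most $e^{-c\sqrt n}$. The same law holds in the plane up to a factor $\sqrt{\log n}$. In unrestricted dimension the critical temperature is $\delta^2/n$ up to a factor $\log n$. The proofs treat the cross coupling as an electrical network.

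## 1 Introduction

Drifting Models [3] train a one-step generator with a field that attracts samples to the data and repels them from each other. He et al. [7] normalize both interactions by Sinkhorn scaling, which turns the field into the gradient flow of the Sinkhorn divergence [5]. They report that this prevents mode collapse at low temperature. For $n$ distinct particles and $n$ distinct data points, they prove that zero drift identifies the data if $\tau=0$ or $n=2$, and they leave the case $\tau>0$, $n\ge3$ open.

Existing convergence results do not cover this particle system. Carlier, Chizat and Laborde [2] proved that the flow is well posed and raised the question of its convergence. Hardion and Lacombe [6] treated Gaussian sources and targets. Feng [4] bounded the long-time squared Wasserstein error by a constant times $\tau d$ for compactly supported targets and initial densities. That bound does not give exact recovery or apply to finitely many particles.

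In this paper we ask **how cold the drift must be before it can no longer get stuck**. Let $\delta$ be the smallest distance between data points. A natural guess is $\tau\approx\delta^2/\log n$, since below this scale the self coupling of the data is essentially the identity and the loss is strongly convex near the data. The guess is wrong by a power of $n$. In every fixed dimension $d\ge3$, the worst-case answer is
$$\tau\asymp\delta^2/\sqrt n .$$

This has three consequences. First, it gives global convergence of finite-particle Sinkhorn drifting to an arbitrary dataset at a fixed, explicit temperature, with no dependence on the diameter of the data. Second, it shows that enforcing both marginals does not by itself prevent dropped modes: no fixed value of $\delta^2/\tau$ is safe for all $n$. Third, it shows that the identity left open in [7] fails in a way that random initialization and small perturbations of the data do not repair.

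## 2 Background and Notations

### 2.1 Empirical Sinkhorn drift

Fix $n\ge2$ and $\tau>0$. Stack the particles $x_i$ and the data $y_j$ as the rows of $X,Y\in\mathbb R^{n\times d}$. Let $q_X$ and $p$ be their uniform empirical measures, and put $\delta:=\min_{j\ne k}\|y_j-y_k\|>0$. Norms are Euclidean or Frobenius.

For $U\in\mathbb R^{n\times n}$, define
$$\Psi(U):=\max_{A\text{ doubly stochastic}}\Big\{\langle A,U\rangle-\tau\sum_{i,j}A_{ij}\log A_{ij}\Big\}.\tag{1}$$
The maximizer has the form $\exp((U_{ij}+f_i+g_j)/\tau)$. Write $P=P(X)$ and $Q=Q(X)$ for the maximizers at $XY^\top$ and $XX^\top$. They are the Sinkhorn scalings of $e^{-\|x_i-y_j\|^2/2\tau}$ and $e^{-\|x_i-x_j\|^2/2\tau}$, denoted $n\pi^\infty_{XY}$ and $n\pi^\infty_{XX}$ in [7]. For the cost $\frac12\|x-y\|^2$, the Sinkhorn divergence and the drift are
$$F(X):=nS_\tau(p,q_X)=\tfrac12\Psi(XX^\top)+\tfrac12\Psi(YY^\top)-\Psi(XY^\top),$$
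$$V(X):=PY-QX=-\nabla F(X).$$
We study the flow $\dot X=V(X)$ and the Euler scheme $X_{k+1}=X_k+\eta V(X_k)$.

### 2.2 Equilibria and circulations

An *equilibrium* is a zero of $V$. It is *spurious* if $q_X\ne p$. It is *stable* if $\nabla^2F(X)\succeq0$, and *unstable* otherwise.

A *circulation* is an $n\times n$ matrix $Z$ whose rows and columns sum to zero. We view it as a conserved flow on the bipartite graph of rows and columns, in which $Z_{ij}$ runs from row $i$ to column $j$. If $A$ is doubly stochastic and $Z$ vanishes wherever $A$ does, the energy of $Z$ with conductances $A$ is
$$\mathcal E_A(Z):=\sum_{A_{ij}>0}Z_{ij}^2/A_{ij}.$$

## 3 Critical Temperature of the Sinkhorn Drift

### 3.1 Discussion of the identity

Zero drift alone does not identify the data at any positive temperature. This is why we consider stability.

**Proposition 3.1.** *Let $n\ge3$, $d\ge2$ and $\tau>0$. If $Y$ is a regular $n$-gon on the unit circle, there is a spurious equilibrium with distinct particles.*

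*Proof.* Take for $X$ the concentric $n$-gon of radius $r$, rotated by $\pi/n$. Both kernels are circulant, so their Sinkhorn scalings are their row normalizations. By reflection symmetry the drift is radial. Its outward component is $A_{1/2}(r/\tau)-rA_0(r^2/\tau)$, where
$$A_s(t)=\frac{\sum_j\cos\varphi_j\,e^{t\cos\varphi_j}}{\sum_je^{t\cos\varphi_j}},\qquad\varphi_j=\frac{2\pi(j+s)}n .$$
For $n\ge3$ we have $A_s(t)=t/2+O(t^2)$, so this component is positive for small $r$. It is negative for large $r$, because $A_{1/2}\le1$ and $A_0(t)\to1$. It therefore vanishes at some $r>0$. ∎

### 3.2 Recovery at low temperature

**Theorem 3.2.** *There are a universal constant $C$ and integers $n_0(d)$ with the following property. Suppose that either*

*(a) $n\ge n_0(d)$ and $\delta^2/\tau\ge Cd\sqrt n$, or*

*(b) $\delta^2/\tau\ge C\min\{d\sqrt n,\,n\}\log n$.*

*Then every spurious equilibrium is unstable. From Lebesgue-almost every initialization, the flow converges to a permutation of $Y$, eventually at an exponential rate. The same holds for the Euler scheme with any fixed step $0<\eta<1/(1+4\log n)$.*

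The idea is to compare two effects of changing $P$ by a circulation $Z$. The barycenters move by $ZY$, while the entropy resists with stiffness $\tau\mathcal E_P(Z)$. Stability forces the second effect to dominate. In fixed dimension, we deduce that every circulation with $|Z|\le P$ has total mass $O(n\tau/\delta^2)$, and hence that $\|ZY\|=O(\tau\sqrt n/\delta)$. A particle that is split between data points would give such a circulation with $\|ZY\|\gtrsim\delta$.

The main difficulty is that a large flow can pass through a row without moving its barycenter. We control such rows by a dimension count. Appendix B gives the proof.

### 3.3 Attracting equilibria that drop a data point

**Theorem 3.3.** *There are universal constants $c>0$ and $n_1$ such that, for all $n\ge n_1$ and $d\ge2$, there exist $Y$ and $\tau$ with*
$$\frac{\delta^2}{\tau}\ \ge\ \begin{cases}c\sqrt{n/\log n},&d=2,\\ c\sqrt{n\min\{n,d\}},&d\ge3,\end{cases}$$
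*and an equilibrium $X$ with the following properties. Its particles are distinct, $\nabla^2F(X)\succ\frac13I$, and some data point is at distance more than $\delta$ from every particle.*

This equilibrium attracts an open set of initializations, for the flow and for the Euler schemes of Theorem 3.2. By the implicit function theorem, it persists under small perturbations of $Y$ and $\tau$.

The construction has a surplus particle at one end of the dataset and an uncovered point at the other. The coupling carries one unit of mass between them along $m$ parallel lanes of $L$ points each. To escape, the system would have to concentrate this flow on one lane and advance that lane's particles by one place.

In dimension three, changing the lane flows by $\zeta\in\mathbb R^m$ gains $O(\delta^2(L+m)\|\zeta\|^2)$ in transport energy and costs order $\tau Lm\|\zeta\|^2$ in entropy. The spread-out flow is therefore stable once $L,m\gtrsim\delta^2/\tau$, which takes $n\asymp(\delta^2/\tau)^2$ points. Appendix C gives the proof.

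**Corollary 3.4.** *Let $\kappa(n,d)$ be the supremum of $\delta^2/\tau$ over all $(Y,\tau)$ that admit a stable spurious equilibrium. For large $n$, it obeys the following bounds up to universal constants.*

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=2$ | $\sqrt{n/\log n}$ | $\sqrt n$ |
| fixed $d\ge3$ | $\sqrt{dn}$ | $d\sqrt n$ |
| $d\ge n$ | $n$ | $n\log n$ |

*In particular, $\kappa(n,d)=\Theta(\sqrt n)$ for every fixed $d\ge3$.*

*Remark 3.5.* The closest landscape analysis we know is by Mena [13]. It concerns entropic transport for Gaussian mixtures and excludes certain configurations that trap the likelihood. That loss has a continuous target and no self term. Low-temperature Sinkhorn scaling for a fixed assignment cost goes back to Kosowsky and Yuille [9], and softassign [14] is the counterpart for quadratic objectives. The Hessian of the Sinkhorn divergence at the target is studied in [10].

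## 4 Computational tradeoff

The step size in Theorem 3.2 does not depend on the temperature, the dimension or the diameter, so cooling does not force smaller Euler steps. Its price is paid in computing the couplings. Strong convexity near the data needs only $\tau\lesssim\delta^2/\log n$ (Lemma B.4). By Theorem 3.3, a guarantee for all datasets and almost all initializations requires a temperature that is polynomially smaller.

## Conclusion

In fixed dimension $d\ge3$, Sinkhorn drifting recovers every $\delta$-separated dataset from almost every initialization when $\tau\lesssim\delta^2/\sqrt n$, and this order cannot be improved. The obstruction is a unit of mass spread over so many routes that entropy keeps it from choosing one.

**Limitations.** The results concern free particles, a fixed dataset of the same size, and converged couplings. They do not cover resampled batches or network parametrizations, and they do not bound the time spent near saddles. The threshold is a worst case, and typical data may tolerate higher temperatures. The logarithmic gaps and the exact dependence on $d$ in Corollary 3.4 remain open.

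## A Background: Second Variation and Electrical Networks

### A.1 The Hessian

For a doubly stochastic matrix $A$, least-squares duality gives
$$\mathcal H_A(U):=\frac1\tau\min_{f,g}\sum_{i,j}A_{ij}(U_{ij}-f_i-g_j)^2=\max_Z\big\{2\langle Z,U\rangle-\tau\mathcal E_A(Z)\big\},\tag{2}$$
where $Z$ ranges over circulations that vanish wherever $A$ does.

By the implicit function theorem, the maximizer $A$ in (1) is real analytic in the argument of $\Psi$. Its derivative in a direction $U$ is a circulation of the form $A_{ij}(U_{ij}+\dot f_i+\dot g_j)/\tau$. The vanishing of its row and column sums is the system of normal equations for (2). Hence the second derivative of $\Psi$ is $\mathcal H_A$, and
$$\nabla^2F(X)[\xi,\xi]=\langle\xi,Q\xi\rangle+\tfrac12\mathcal H_Q(\xi X^\top+X\xi^\top)-\mathcal H_P(\xi Y^\top).\tag{3}$$
Define
$$w_i:=\frac1\tau\sum_jQ_{ij}\|x_i-x_j\|^2,\qquad\Lambda:=1+2\max_iw_i .$$
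The logarithm in the next lemma has a counterpart for row-normalized attention in [8].

**Lemma A.1.** *For every $X$,*
$$Q_{ij}\le e^{-\|x_i-x_j\|^2/2\tau},\qquad\|x_i-(QX)_i\|^2\le2\tau\log n,\qquad\Lambda\le1+4\log n,$$
*and $\nabla^2F(X)\preceq\Lambda I$. If $\nabla^2F(X)\succeq0$, then every circulation $Z$ satisfies*
$$\|ZY\|^2\le\Lambda\tau\,\mathcal E_P(Z).\tag{4}$$

*Proof.* By uniqueness $Q$ is symmetric, so its scaling form gives
$$Q_{ij}^2=Q_{ij}Q_{ji}=Q_{ii}Q_{jj}e^{-\|x_i-x_j\|^2/\tau}.$$
This proves the first bound. Therefore $w_i\le2\sum_jQ_{ij}\log(1/Q_{ij})\le2\log n$, which gives the next two bounds, using Jensen's inequality.

Choose $f_i=g_i=\xi_i\cdot x_i$ in (2). The middle term of (3) is then at most
$$\frac1{2\tau}\sum_{i,j}Q_{ij}\big((\xi_i-\xi_j)\cdot(x_i-x_j)\big)^2\le2\sum_iw_i\|\xi_i\|^2 .$$
Since $Q\preceq I$, we obtain $\nabla^2F[\xi,\xi]\le\Lambda\|\xi\|^2-\mathcal H_P(\xi Y^\top)$.

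If the Hessian is positive semidefinite, (2) now yields $2\langle\xi,ZY\rangle-\tau\mathcal E_P(Z)\le\Lambda\|\xi\|^2$. Taking $\xi=ZY/\Lambda$ proves (4). ∎

### A.2 Quoted results

We use the following standard facts. For (R2) and (R3), see [12].

- **(R1)** Every doubly stochastic matrix is the mean of a random permutation matrix (Birkhoff–von Neumann).
- **(R2)** In a connected network with $N$ vertices and conductances $c_e$, the effective resistance $R(u,v)$ is the least energy of a unit flow from $u$ to $v$. It satisfies the triangle inequality and Foster's identity $\sum_{e=uv}c_eR(u,v)=N-1$.
- **(R3)** Minimizing a form $\sum c_{uv}(g_u-g_v)^2$ with $c_{uv}\ge0$ over some of its variables leaves a form of the same kind in the others (star–mesh elimination).
- **(R4)** For real analytic $F$, every bounded gradient-flow trajectory converges. So does every bounded sequence $X_{k+1}=X_k-\eta\nabla F(X_k)$ satisfying $F(X_k)-F(X_{k+1})\ge\frac\eta2\|\nabla F(X_k)\|^2$ (Łojasiewicz; [1]).
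- **(R5)** Let $T:\mathbb R^N\to\mathbb R^N$ be $C^1$ with $\det DT\ne0$ everywhere. The points whose iterates converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one form a null set [11].

## B Proof of Theorem 3.2

In B.1–B.3, $X$ is a stable equilibrium and $\bar y_i:=(PY)_i$. Since $PY=QX$, Lemma A.1 gives
$$\|x_i-\bar y_i\|\le\sqrt{2\tau\log n}.\tag{5}$$

### B.1 Few rows carry a large flow

**Lemma B.1.** *Let $Z$ be a circulation with $|Z_{ij}|\le P_{ij}$, and put $W:=\sum_{i,j}|Z_{ij}|$ and $\phi_i:=\frac12\sum_j|Z_{ij}|$. For every $t>0$,*
$$\#\{i:\phi_i\ge t\}\le672\,\frac{d\Lambda\tau W}{\delta^2t^2}.$$

*Proof.* Let $\mathcal I=\{i:\phi_i\ge t\}$, $N=|\mathcal I|$ and $B=d\Lambda\tau W/(\delta t)^2$.

**Step 1: A network on $\mathcal I$.** Orient each edge in the direction of $Z$, and decompose $|Z|$ into weighted simple directed cycles. Discard the cycles that avoid $\mathcal I$, and cut the others at every visit to $\mathcal I$. Call the resulting pieces *arcs*.

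An arc $a$ has a weight $\omega_a>0$ and a number of edges $\ell_a$. Let $\chi_a$ be its indicator matrix, with the signs of $Z$. Let $y_a^+$ and $y_a^-$ be the data points of its first and last columns. We have $\sum_a\omega_a|\chi_a|\le|Z|$, with equality on the rows of $\mathcal I$. In particular $\sum_a\omega_a\ell_a\le W$.

Call a real vector $(z_a)$ *conserved* if inflow equals outflow at each $i\in\mathcal I$. In that case $Z'=\sum_az_a\chi_a$ is a circulation, and for $i\in\mathcal I$,
$$(Z'Y)_i=D_i(z):=\sum_{a\text{ from }i}z_ay_a^+-\sum_{a\text{ to }i}z_ay_a^- .$$
On each edge $e$, Cauchy–Schwarz gives $(Z'_e)^2\le P_e\sum_{a\ni e}z_a^2/\omega_a$. Hence (4) implies
$$\sum_{i\in\mathcal I}\|D_i(z)\|^2\le\Lambda\tau\sum_a\frac{z_a^2}{c_a},\qquad c_a:=\frac{\omega_a}{\ell_a}.\tag{6}$$

**Step 2: Rows with large displacement or heavy loops.** Taking $z=\omega$ in (6) gives $\sum_i\|D_i(\omega)\|^2\le\Lambda\tau W$.

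A *loop* is an arc that starts and ends at the same row. Put $\lambda_i=\sum_{\text{loops at }i}\omega_a\|y_a^+-y_a^-\|$. For a standard Gaussian $\gamma\in\mathbb R^d$, set $z_a=\omega_a\operatorname{sign}(\gamma\cdot(y_a^+-y_a^-))$ on loops and $z_a=0$ elsewhere. Then $\mathbb E[\gamma\cdot D_i(z)]=\sqrt{2/\pi}\,\lambda_i$. Jensen's inequality and (6) give $\sum_i\lambda_i^2\le\frac\pi2d\Lambda\tau W$.

Call $i\in\mathcal I$ *balanced* if $\lambda_i+\|D_i(\omega)\|\le\delta t/4$. Since $\sum_i(\lambda_i+\|D_i(\omega)\|)^2\le6d\Lambda\tau W$, the number $N'$ of balanced rows satisfies
$$N'\ge N-96B.\tag{7}$$
From now on we delete all loops.

**Step 3: Three test functions at each balanced row.** For balanced $i$, let $\mu^+$ place mass $\omega_a$ at $y_a^+$ for each arc leaving $i$. Let $\mu^-$ place mass $\omega_a$ at $y_a^-$ for each arc entering $i$.

Outgoing and incoming columns have opposite signs of $Z_{ij}$, so these measures have disjoint supports. For the same reason, the deleted loops at $i$ had total weight at most $\lambda_i/\delta\le t/4$. Thus $\mu^\pm$ have a common mass $\phi\ge t/2$, and
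$$\Big\|\int y\,d\mu^+-\int y\,d\mu^-\Big\|\le\frac{\delta t}4\le\frac{\delta\phi}2 .$$
We claim that there are three nonnegative 1-Lipschitz functions $\psi$ on the dataset, with disjoint supports, each satisfying
$$\int\psi\,d(\mu^++\mu^-)\ge\delta\phi/4\ge\delta t/8.\tag{8}$$
Note that $\delta$ times any indicator is 1-Lipschitz on the dataset.

Suppose first that one of the measures has all its atoms lighter than $\phi/4$. Its support splits into two sets of mass at least $\phi/4$. Use $\delta$ times the indicators of these two sets and of the other support.

Otherwise $\mu^\pm$ have atoms $y^\pm$ of mass at least $\phi/4$. Use $\delta\mathbf 1_{\{y^+\}}$, $\delta\mathbf 1_{\{y^-\}}$ and $\psi=\operatorname{dist}(\cdot,\{y^+,y^-\})$. Put $r=\|y^+-y^-\|\ge\delta$. Every other point $y$ of the support of $\mu^\pm$ has $\psi(y)\ge\delta$, so $\|y-y^\pm\|\le\psi(y)+r\le(2r/\delta)\psi(y)$. Therefore
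$$\phi r\le\frac{\delta\phi}2+\frac{2r}\delta\int\psi\,d(\mu^++\mu^-),$$
which gives (8).

**Step 4: Each test function is nearly a gradient.** For a row $i$ and a function $\psi$, define a vector indexed by arcs:
$$u_{i,\psi}(a)=\begin{cases}\sqrt{c_a}\,\psi(y_a^+),&a\text{ leaves }i,\\-\sqrt{c_a}\,\psi(y_a^-),&a\text{ enters }i,\\0,&\text{otherwise.}\end{cases}$$
Let $\Pi$ be the orthogonal projection onto $\{(z_a/\sqrt{c_a})_a:z\text{ conserved}\}$. Its kernel consists of the gradients $\sqrt{c_a}(g_{\mathrm{end}(a)}-g_{\mathrm{start}(a)})$, and has dimension at most $N$.

Normalize $g_i=0$. Then $\|\Pi u_{i,\psi}\|^2$ is the minimum over $(g_k)_{k\ne i}$ of a sum with two kinds of terms. An arc between $i$ and $k$ contributes $c_a(\psi(y_a^\pm)-g_k)^2$, and an arc between other rows $k,k'$ contributes $c_a(g_k-g_{k'})^2$. By (R3),
$$\|\Pi u_{i,\psi}\|^2=\sum_{j<j'}c'_{jj'}\big(\psi(y_j)-\psi(y_{j'})\big)^2,$$
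with coefficients $c'_{jj'}\ge0$ that do not depend on $\psi$.

If $\psi$ is a coordinate function, then $\langle u_{i,\psi},z/\sqrt c\rangle$ is the corresponding coordinate of $D_i(z)$. So (6) gives $\|\Pi u_{i,\psi}\|^2\le\Lambda\tau$. Summing over coordinates yields $\sum c'_{jj'}\|y_j-y_{j'}\|^2\le d\Lambda\tau$. Consequently,
$$\|\Pi u_{i,\psi}\|^2\le d\Lambda\tau\quad\text{for every 1-Lipschitz }\psi.\tag{9}$$

**Step 5: Dimension count.** Let $W_i$ be the sum of $\omega_a\ell_a$ over the arcs at $i$, so that $\sum_iW_i\le2W$. For each function from Step 3, (8) and Cauchy–Schwarz give $\|u_{i,\psi}\|^2W_i\ge(\delta t/8)^2$. Normalize these $3N'$ vectors to unit vectors $\hat u$. By (9),
$$\sum\|\Pi\hat u\|^2\le3\cdot2\cdot64\,B=384B.$$
Each arc lies in the support of at most two of the vectors, one for each of its ends. Hence $\sum\hat u\hat u^\top\preceq2I$, and $\sum\|(I-\Pi)\hat u\|^2\le2N$. Adding the two bounds gives $3N'\le2N+384B$. With (7), this proves $N\le672B$. ∎

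### B.2 Concentration of the rows

**Lemma B.2.** *The spread $s_i:=\sum_jP_{ij}\|y_j-\bar y_i\|$ of each row satisfies*
$$s_i\le300\,d\Lambda\sqrt n\,\tau/\delta\qquad\text{and}\qquad s_i^2\le3n\Lambda\tau .$$

*Proof.* **Step 1: Bounded circulations.** Let $Z$ be as in Lemma B.1, and put $a=672\,d\Lambda\tau W/\delta^2$. Then
$$W=2\sum_i\phi_i\le2\int_0^\infty\min\{n,a/t^2\}\,dt=4\sqrt{an}.$$
Thus $W\le104^2\,d\Lambda\tau n/\delta^2$. Since $\mathcal E_P(Z)\le W$, (4) gives
$$\|ZY\|\le104\,\Lambda\tau\sqrt{dn}/\delta.\tag{10}$$

**Step 2: The first bound.** By (R1), choose a random permutation $\sigma$ whose matrix $M_\sigma$ has mean $P$. Fix $\gamma\in\mathbb R^d$. Let $h(j)$ be the indicator of $\gamma\cdot(y_j-\bar y_i)>0$, minus its mean under row $i$ of $P$.

Then $Z=\mathbb E[h(\sigma(i))M_\sigma]$ is a circulation with $|Z|\le P$, and
$$\gamma\cdot(ZY)_i=\tfrac12\sum_jP_{ij}|\gamma\cdot(y_j-\bar y_i)|.$$
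Apply (10) and average over a standard Gaussian $\gamma$. This gives $s_i/\sqrt{2\pi}\le104\,d\Lambda\sqrt n\,\tau/\delta$.

**Step 3: The second bound.** Delete row $i$ from the bipartite network with conductances $P$, and let $R$ be the effective resistance in what remains. For columns $j\ne k$, close the unit current from $j$ to $k$ through row $i$. By (4),
$$\|y_j-y_k\|^2\le\Lambda\tau\big(R(j,k)+P_{ij}^{-1}+P_{ik}^{-1}\big).\tag{11}$$
Let $\sigma'$ be an independent copy of $\sigma$. If $\sigma(i)\ne\sigma'(i)$, the union of the two matchings contains a path between these columns that avoids row $i$. By (R2),
$$\mathbb E\,R(\sigma(i),\sigma'(i))\le2\sum_{r\ne i}\sum_jP_{rj}\,R(\text{row }r,\text{column }j)=2(2n-2).$$
Multiply (11) by $P_{ij}P_{ik}$ and sum over $j\ne k$. We obtain $2\sum_jP_{ij}\|y_j-\bar y_i\|^2\le6n\Lambda\tau$, and Jensen's inequality finishes the proof. ∎

### B.3 Removing the logarithm in fixed dimension

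**Lemma B.3.** *If $n\ge n_0(d)$ and $\delta^2/\tau\ge\sqrt n$, then $\Lambda\le2$.*

*Proof.* Suppose the particles are $r\sqrt\tau$-separated. Lemma A.1 and a volume count give
$$w_i\le\sum_{k\ge1}(2k+3)^d(k+1)^2r^2e^{-k^2r^2/2}.$$
Fix $r=r(d)$ so that this sum is at most $\frac12$. It remains to exclude a close pair, say $\|x_1-x_2\|\le r\sqrt\tau$.

The scaling form of $P$ and (5) give
$$J:=\sum_j(P_{1j}-P_{2j})\log\frac{P_{1j}}{P_{2j}}=\frac{(x_1-x_2)\cdot(\bar y_1-\bar y_2)}\tau\le r\big(r+2\sqrt{2\log n}\big).$$
Put $t=8J+1$ and $\mu_j=\min\{P_{1j},P_{2j}\}$, and let $y_*$ be the $\mu$-weighted mean of the data. All data points, except possibly one point $y_{j_0}$, are at distance at least $\delta/2$ from $y_*$. One of the two rows, say the first, has mass at least $\frac12$ off that point.

Every term of $J$ is nonnegative, and is at least $tP_{1j}/2$ when $P_{2j}<e^{-t}P_{1j}$. Such columns therefore have mass at most $\frac14$ in the first row. It follows that $\sum_{j\ne j_0}\mu_j\ge e^{-t}/4$. Hence some unit vector $\nu$ satisfies
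$$v:=\sum_j\mu_j\big(\nu\cdot(y_j-y_*)\big)^2\ge\frac{\delta^2e^{-t}}{16d}.$$
Define a circulation by $Z_{1j}=-Z_{2j}=\mu_j\,\nu\cdot(y_j-y_*)$, with all other rows zero. It has $\|ZY\|^2\ge2v^2$ and $\mathcal E_P(Z)\le2v$, so (4) gives $v\le\Lambda\tau$. Thus
$$\delta^2/\tau\le16de^t(1+4\log n)=e^{O_d(\sqrt{\log n})},$$
which is less than $\sqrt n$ for large $n$. ∎

### B.4 Identity and convergence

**Lemma B.4.** *If $\delta^2/\tau\ge800\log n$, then $\nabla^2F\succeq\frac12I$ on the convex set $\{X:\max_i\|x_i-y_i\|\le\delta/10\}$.*

*Proof.* On this set,
$$C_{ij}:=\tfrac12\|x_i-y_j\|^2-\tfrac12\|x_i-y_i\|^2\ge\tfrac25\|y_i-y_j\|^2.$$
Put $\epsilon=e^{-\delta^2/5\tau}$. Comparing $P$ with the identity matrix gives $\sum_{i,j}P_{ij}(C_{ij}/\tau+\log P_{ij})\le0$. In each row, the Gibbs variational inequality gives
$$\sum_jP_{ij}\Big(\frac{C_{ij}}{2\tau}+\log P_{ij}\Big)\ge-\log\sum_je^{-C_{ij}/2\tau}\ge-n\epsilon .$$
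Subtracting, we find $\tau^{-1}\sum_{i,j}P_{ij}\|y_i-y_j\|^2\le5n^2\epsilon$. The choice $f_i=\xi_i\cdot y_i$, $g=0$ in (2) then gives $\mathcal H_P(\xi Y^\top)\le5n^2\epsilon\|\xi\|^2$.

By Lemma A.1, the off-diagonal entries of $Q$ are at most $\epsilon$, so $Q\succeq(1-2n\epsilon)I$. Now apply (3). ∎

*Proof of Theorem 3.2.* Take $C=36000$. Either hypothesis implies $\delta^2/\tau\ge800\log n$.

**Step 1: Stable equilibria.** Let $X$ be a stable equilibrium. We have $\Lambda\le2$ under (a), and $\Lambda\le6\log n$ in general. In both cases Lemma B.2 gives $s_i\le\delta/20$ for all $i$.

Hence some $y_{\sigma(i)}$ lies within $\delta/20$ of $\bar y_i$. The other data points are at distance at least $19\delta/20$ from $\bar y_i$, so $P_{i\sigma(i)}\ge18/19$. The column constraints force $\sigma$ to be a permutation.

After relabeling, (5) places $X$ in the set of Lemma B.4. There $F$ is strongly convex, and $V(Y)=0$. Thus $X=Y$.

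**Step 2: Convergence.** We have $\Psi(XX^\top)\ge\|X\|^2$ and $\Psi(XY^\top)\le\|X\|\|Y\|+\tau n\log n$, so $F$ is coercive. Since $\nabla^2F\preceq(1+4\log n)I$, the Euler scheme satisfies the descent condition in (R4). All trajectories of either dynamics are therefore bounded and converge to equilibria.

The Euler map has Jacobian $I-\eta\nabla^2F\succ0$. The time-one map of the flow also has an invertible Jacobian, equal to $e^{-\nabla^2F}$ at equilibria. By (R5), the limit is stable for almost every initialization, so it is a permutation of $Y$. Lemma B.4 gives the eventual exponential rate. ∎

## C Proof of Theorem 3.3

We build a dataset and a sparse coupling $P^*$, and then show that $F$ has a nondegenerate local minimum very close to $X^*:=P^*Y$.

### C.1 The dataset

**Step 1: Growing grids.** Let $D=1$ if $d=2$, and $D=2$ otherwise. We define product sets $G_0=\{0\},G_1,G_2,\dots$ in $\mathbb R^D$ by doubling the $D$ coordinates in turn. A coordinate with values $\{x_0+8a:0\le a<r\}$ is doubled in two stages.

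- *Moves.* For $t=1,\dots,4(r-1)$, place value number $a$ at $x_0+8a+2\min\{t,4a\}-t$. Every value moves by exactly $1$ at each step. All gaps stay at least $8$, and they end equal to $16$.
- *Split.* Replace each value $x$ by $x-4$ and $x+4$. This gives a progression with $2r$ terms and gap $8$.

Each move or split produces the next grid. Thus $G_1=\{\pm4e_1\}$, and at most $4\cdot2^{h/D}$ of the grids have $2^h$ points.

**Step 2: The fan.** If $d\le3$, set $b=1$ and $U_k=G_k$ for $k\ge1$. If $d\ge4$, set $b=\min\{d-3,\lfloor n/1600\rfloor\}$ and $\Sigma=\{\pm e_1,\dots,\pm e_b\}\subset\mathbb R^b$, and define
$$U_1=4\Sigma\times G_0,\qquad U_k=5\Sigma\times G_{k-2}\quad(k\ge2).$$
In this case the passage from $U_1$ to $U_2$ is a radial move of length $1$. In all cases we regard $U_k$ as a subset of $\mathbb R^{d-1}$.

Stop at a set $U_K$ produced by a split. Put $m=|U_K|$ and $\Theta=\sum_{k\le K}|U_k|^{-1}$. The count in Step 1 gives $\Theta\le\bar\Theta$, where
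$$\bar\Theta:=4\log_2m\quad(d=2),\qquad\bar\Theta:=14/b\quad(d\ge3).$$

**Step 3: Lanes and return.** Append $L=\lceil m\Theta\rceil$ copies of $U_K$, regarded as moves of length $0$. Then append $U_{K-1},\dots,U_1$, and finally $\{0\}$. Denote the whole sequence by $U_1,\dots,U_M$, and put $\theta_k=|U_k|^{-1}$.

The data points are $y_{k,u}=(u,20k)$ for $u\in U_k$. Each layer is $5$-separated, and a split creates a pair at distance $8$. So $5\le\delta\le8$.

For $k<M$ we have $\theta_k\le\frac12$, and
$$\sum_{k<M}\theta_k\le2\Theta+L/m\le3L/m.\tag{12}$$
Since $|U_k|\le m^2\theta_k$ and $m\Theta\ge1$, the number of points is at most $1+3mL\le7m^2\bar\Theta$.

**Step 4: Parameters.** Stop at the last split for which $7m^2\bar\Theta\le n$. Such a split exists for large $n$, by the choice of $b$. Successive splits double $m$, so $m\asymp\sqrt{n/\log n}$ for $d=2$ and $m\asymp\sqrt{n\min\{n,d\}}$ for $d\ge3$. Set
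$$\tau=3000/m .$$
Then $\delta^2/\tau\ge m/120$, as the theorem requires.

Below, all asymptotic notation refers to $n\to\infty$ and is uniform in $d$. Note that $n\le m^{O(1)}$ and $\tau\log m\to0$.

### C.2 An approximate equilibrium

Each $u\in U_k$ with $k<M$ has $\nu_k$ *successors* in $U_{k+1}$. These are its two children in a split, its image in a move, its parent in a reversed split, and $0$ in the last step.

The matrix $P^*$ has one row for each such pair $(k,u)$. This row puts mass $1-\theta_k$ on $y_{k,u}$ and mass $\theta_k/\nu_k$ on each successor. One further row, the *source*, is uniform on the first layer. Each column of layer $k$ receives $\theta_k$ from the preceding layer or from the source. Hence $P^*$ is doubly stochastic. Its nonzero entries are at least $1/m$.

In $X^*=P^*Y$, the source particle is $(0,20)$. Particle $(k,u)$ is $(\hat u,20(k+\theta_k))$, where
$$\hat u=(1-\theta_k)u+\theta_k\cdot(\text{mean of the successors of }u).$$
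The distance $\alpha_k\le2$ from $\hat u$ to $u$ depends only on $k$. So does the distance $\beta_k\le4$ from $\hat u$ to each successor.

The particles are $1$-separated. Within a layer their distances are at least $5-4$, and the heights of different layers differ by at least $10$. The source is at horizontal distance at least $2$ from the particles of the first layer, and at least $20$ below the others. The top point $y_{M,0}$ is at distance at least $10$ from every particle.

**Lemma C.1.** *For large $n$ there are potentials $f,g$ of size $m^{O(1)}$ such that*
$$\tilde P_{ij}:=\exp\Big(\frac{f_i+g_j-\frac12\|x_i^*-y_j\|^2}\tau\Big)$$
*equals $P^*_{ij}$ on the support of $P^*$ and is at most $e^{-1/\tau}$ elsewhere.*

*Proof.* Call $g_j-\frac12\|x_i^*-y_j\|^2$ the *score* of column $j$ in row $i$. It suffices to find $g$ such that, in each row, the scores on the support equal $\tau\log P^*_{ij}$ up to a constant, and every other score is at least $1$ below some score on the support. We then take $f_i$ to cancel that constant.

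**Step 1: Horizontal distances.** Points of $U_k\setminus\{u\}$ are at distance at least $3$ from $\hat u$. Their squared distance is thus at least $\alpha_k^2+2$.

Likewise, non-successors in $U_{k+1}$ have squared distance at least $\beta_k^2+2$. For a move, $\beta_k\le1$ and their distance is at least $4$. For a split or a reversed split, they either differ from $\hat u$ by at least $12$ in the active coordinate, or by $\beta_k$ there and by at least $5$ in the remaining coordinates. In the last step there are no non-successors.

**Step 2: Potentials.** Give all columns of layer $k$ the same potential $g_k$, where $g_1=0$ and
$$g_{k+1}-g_k=400\big(\tfrac12-\theta_k\big)+\varepsilon_k,\qquad\varepsilon_k:=\frac{\beta_k^2-\alpha_k^2}2+\tau\log\frac{\theta_k}{\nu_k(1-\theta_k)}.$$
For large $n$ we have $|\varepsilon_k|\le9$. For a particle at $(\hat u,20z)$, the score of $y_{l,v}$ is $\Gamma(l)-\frac12\|\hat u-v\|^2$, where $\Gamma(l)=g_l-200(l-z)^2$. Moreover,
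$$\Gamma(l+1)-\Gamma(l)=400(z-l-\theta_l)+\varepsilon_l.\tag{13}$$

**Step 3: Ordinary rows.** Here $z=k+\theta_k$. At $l=k$, (13) gives exactly the required difference between the scores of a successor and of $y_{k,u}$. Step 1 handles the other points of layers $k$ and $k+1$.

The increment (13) is at least $191$ for $l<k$ and at most $-191$ for $l>k$. The horizontal term on the support is at most $8$, so all other layers have the required gap.

**Step 4: The source.** Here $z=1$, and every point of the first layer has score $\Gamma(1)-8$. If $d\le3$, then $\theta_1=\frac12$ and $\Gamma(2)\le\Gamma(1)-191$. If $d\ge4$, then $\varepsilon_1\le\frac12$ and the points of $U_2$ have norm $5$, so their scores are at most $\Gamma(1)-12$. In both cases $\Gamma(l)\le\Gamma(1)+9-391$ for $l\ge3$. ∎

To reach exactly $n$ points, add data at $(0,-R),(0,-2R),\dots$, where $R$ is a sufficiently large fixed power of $m$. Give each new point its own particle, a diagonal entry $1$ in $P^*$, and zero potentials. Lemma C.1 and all the distance bounds remain valid, and $\|Y\|\le m^{O(1)}$.

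### C.3 Stability

**Lemma C.2.** *For every $\xi$, we have $\mathcal H_{P^*}(\xi Y^\top)\le\frac12\|\xi\|^2$.*

*Proof.* Let $Z$ be a circulation on the support of $P^*$. It vanishes on the added rows. Its entries from the source to the first layer, and from each point to its successors, form a flow that is conserved in layers $1,\dots,M-1$.

Predecessors are unique up to layer $K$, and successors are unique from layer $K$ on. So each $v\in U_K$ lies on a unique path from the source to the top, which we call its *lane*. Let $\zeta_v$ be the common flow on the $L$ middle links of this lane. By conservation, each link carries the sum of $\zeta_v$ over the lanes that use it.

The middle links have $P^*$-entry $1/m$. Therefore
$$\mathcal E_{P^*}(Z)\ge Lm\|\zeta\|^2 .$$

Every link between data points has length at most $21$. Since row $(k,u)$ of $Z$ sums to zero,
$$\|(ZY)_{k,u}\|\le21\sum_{\text{lanes }v\text{ through }(k,u)}|\zeta_v| .$$
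Exactly $m\theta_k$ lanes pass through each point of layer $k$. By Cauchy–Schwarz, that layer contributes at most $441\,m\theta_k\|\zeta\|^2$ to $\|ZY\|^2$.

The set $U_1$ consists of mutually orthogonal pairs $\pm4e_r$, so the source contributes at most $32\,m\theta_1\|\zeta\|^2$. By (12),
$$\|ZY\|^2\le1500\,L\|\zeta\|^2\le\frac\tau2\,\mathcal E_{P^*}(Z).$$
Thus $2\langle\xi,ZY\rangle-\tau\mathcal E_{P^*}(Z)\le2\|\xi\|\|ZY\|-2\|ZY\|^2\le\frac12\|\xi\|^2$, and (2) finishes the proof. ∎

### C.4 The exact equilibrium

*Proof of Theorem 3.3.* Put $\rho=e^{-1/(4\tau)}$, which is exponentially small in $m$. Consider $X$ with $r:=\|X-X^*\|\le\rho$.

**Step 1: The couplings.** The matrix $P(X)$ is the doubly stochastic scaling of
$$\tilde P^X_{ij}:=\tilde P_{ij}\,e^{(x_i-x_i^*)\cdot y_j/\tau}.$$
It therefore minimizes $\mathrm{KL}(\cdot\|\tilde P^X)$ among doubly stochastic matrices, where $\mathrm{KL}(A\|B)=\sum(A\log(A/B)-A+B)$. We use the entrywise inequalities
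$$\sum(\sqrt A-\sqrt B)^2\le\mathrm{KL}(A\|B)\le\sum(A-B)^2/B.$$
Lemma C.1 and the upper inequality give
$$\mathrm{KL}(P(X)\|\tilde P^X)\le\mathrm{KL}(P^*\|\tilde P^X)\le m^{O(1)}(r^2+\rho^4).$$
The lower inequality then gives
$$\max_{i,j}|P(X)_{ij}-P^*_{ij}|\le m^{O(1)}(r+\rho^2).\tag{14}$$
Since $X^*$ is $1$-separated, Lemma A.1 bounds the off-diagonal entries of $Q(X^*)$ by $\rho^2$. It also gives $Q(X)\succeq(1-o(1))I$ throughout the ball. In particular,
$$\|V(X^*)\|=\|(P(X^*)-P^*)Y-(Q(X^*)-I)X^*\|\le m^{O(1)}\rho^2=o(\rho).$$

**Step 2: The Hessian.** Let $\|\xi\|=1$, and let $f',g'$ attain the minimum defining $\mathcal H_{P^*}(\xi Y^\top)$. By Lemma C.2 and the bound $P^*_{ij}\ge1/m$, we have $|f'_i+g'_j|\le m^{O(1)}$ on the support of $P^*$.

On each connected component of that support, shift $f'$ and $g'$ by opposite constants so that one potential vanishes. Then all the potentials are $m^{O(1)}$. Using them as competitors for $P(X)$ and applying (14), we get $\mathcal H_{P(X)}(\xi Y^\top)\le\frac12+o(1)$. By (3), $\nabla^2F\succ\frac13I$ on the ball for large $n$.

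**Step 3: Conclusion.** On the boundary of the ball,
$$F(X)\ge F(X^*)-o(\rho^2)+\rho^2/6>F(X^*).$$
So $F$ has an interior minimizer, which is an equilibrium with $\nabla^2F\succ\frac13I$. Its particles are $(1-2\rho)$-separated, and all of them are at distance at least $10-\rho>\delta$ from $y_{M,0}$. ∎
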